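# HOW THE WEIGHTS DETERMINE THE STEP SIZES OF THE EXTENDED BARZILAI-BORWEIN METHOD WITH LONG MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Barzilai-Borwein method takes a convex combination of past Rayleigh quotients as its inverse step size. We ask which step sizes a fixed set of weights produces. We treat long averages whose weights sample a symmetric log-concave profile, with a small extra weight on the latest quotient. On strictly convex quadratics, the inverse step sizes follow, to any prescribed accuracy, the distribution whose quantile function is the rescaled integral of the profile, provided that its logarithmic potential on the spectral interval is largest at the endpoints. We also determine the convergence factor to any prescribed accuracy, and we show that the potential condition is necessary for these conclusions. We assume exact arithmetic, an initial inverse step size inside one of the outer thirds of the spectral interval, and a memory of at least $C\log(1/\omega)$. Here $\omega>0$ is the smaller share of the initial gradient in the two extreme eigenspaces, and the nonexplicit constant $C$ is independent of the dimension and the spectrum. The flat profile yields the uniform distribution. The sine profile yields the arcsine distribution and the Chebyshev factor, and it is the unique best profile in this class. A local version holds for functions with a Lipschitz Hessian.

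**Key words:** *Barzilai-Borwein method, gradient method with retards, distribution of step sizes, logarithmic potential, convergence factor*

**Mathematics Subject Classification:** *90C20, 90C30, 65F10*

## 1 Introduction

We study the problem

$$\min\ f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$

where $A\in\mathbf R^{n\times n}$ is symmetric positive definite, with extreme eigenvalues $\lambda_1<\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. With $g_k=\nabla f(x_k)$, a gradient method has the form $x_{k+1}=x_k-g_k/\alpha_k$. Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$R_k=\frac{s_k^Ty_k}{s_k^Ts_k}=\frac{g_k^TAg_k}{g_k^Tg_k}. \tag{1.2}$$

The choice $\alpha_k=R_k$ is steepest descent. Akaike [1] showed that its step sizes approach a two-cycle, and Pronzato, Wynn and Zhigljavsky [12] extended this to other rules without retards.

Barzilai and Borwein [3] proposed $\alpha_k=R_{k-1}$. Raydan [14] proved its convergence on (1.1), Dai and Liao [6] proved an R-linear rate, and Friedlander et al. [7] allowed arbitrary bounded retards. Recently, Yang and Yuan [17] showed that the worst asymptotic factor of the Barzilai-Borwein method is $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong [10] found an open set of problems on which its step sizes approach a seven-cycle. Gu [8] proved doubly exponential convergence of cyclic steepest descent for almost every start, when the cycle length exceeds half the number of distinct eigenvalues.

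Narushima, Wakamatsu and Yabe [11] introduced the extended Barzilai-Borwein (EBB) method, which includes the rules

$$\alpha_k=\sum_{j=1}^m\phi_jR_{k-j},\qquad \phi_j\ge0,\qquad \sum_{j=1}^m\phi_j=1. \tag{1.3}$$

They proved global convergence for arbitrary weights. In their experiments, which combine two quotients, the weights had less effect than the retards, and they left the choice of parameters open. Dai, Huang and Liu [5] later studied combinations of the long and short Barzilai-Borwein steps at a single retard.

Another line of work prescribes the step sizes from outside. Young [18] used Chebyshev nodes on a known spectral interval. Pronzato and Zhigljavsky [13] drew the nodes from an auxiliary dynamical system and expressed the rate through their limit distribution. With the arcsine distribution, the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is reached with known [2, 9] or estimated [19] spectral bounds. These are the results closest to ours.

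In this paper, we ask which distribution of step sizes the time-invariant rule (1.3) generates by itself. For a class of long averages, the answer is that *the cumulative weights are the quantiles of the inverse step sizes*. Let the weights sample a symmetric log-concave density $K$ on $[0,1]$, with a small extra weight on $R_{k-1}$. Then $\alpha_k$ is approximately distributed like

$$\lambda_1+(\lambda_n-\lambda_1)\int_0^sK(t)\,dt,\qquad s\ \text{uniform on }[0,1].$$

This requires a potential condition on $K$, a value $\alpha_0$ inside an outer third of $[\lambda_1,\lambda_n]$, and a memory that is long compared with the logarithm of the inverse share of $g_0$ in the extreme eigenspaces. The law does not depend on the interior eigenvalues, and no spectral gap is needed. It gives the convergence factor from above and below. In particular, sine weights approach the Chebyshev factor, although the rule contains no schedule of nodes and no estimate of $\lambda_1$. To our knowledge, neither such a law nor such a factor was known for any fixed combination of Barzilai-Borwein quotients.

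The mechanism resembles an oscillation under relay feedback [16]. The quotient $R_k$ jumps between the two ends of the spectrum, and the average turns each jump into a sweep across it. The main difficulty is to show that interior eigenvalues never take control.

Section 2 proves the law for (1.1) and compares profiles. Section 3 treats general functions locally, and Section 4 lists what remains open.

## 2 Long Averages for Quadratic Functions

Let $K$ be a probability density on $[0,1]$, called the profile, and define

$$\Phi(s)=\int_0^sK(t)\,dt,\qquad q=2\Phi-1,\qquad U(\xi)=\int_0^1\log|\xi-q(s)|\,ds .$$

Let $\mu_K$ be the distribution of $q(s)$ for uniform $s$, so that $U$ is its logarithmic potential. For $0<\eta<1$ we use the weights

$$\phi_1=\eta+(1-\eta)\Phi(\tfrac1m),\qquad \phi_j=(1-\eta)\{\Phi(\tfrac jm)-\Phi(\tfrac{j-1}m)\}\quad(2\le j\le m). \tag{2.1}$$

**Algorithm LEBB (long-average EBB).**

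**Step 0.** Choose $x_0$, $\alpha_0>0$, $K$, $\eta$ and $m$. Put $R_j=\alpha_0$ for $j<0$, and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise obtain $\alpha_k$ from (1.3) and (2.1).

**Step 2.** Put $x_{k+1}=x_k-g_k/\alpha_k$ and $R_k=s_k^Ty_k/s_k^Ts_k$. Increase $k$ by one and return to Step 1.

For $\alpha_0=R_0$, this is Algorithm EBB of [11] with retarded indices $\max\{0,k-j\}$.

**Assumption 2.1.**

1. $K$ is continuous on $[0,1]$, positive and log-concave on $(0,1)$, and $K(1-s)=K(s)$.
2. $U(\xi)\le U(1)$ for all $\xi\in[-1,1]$.

By part 1, $\Phi$ is convex on $[0,1/2]$, $\Phi(1/2)=1/2$, and $q$ is strictly increasing with $q(1-s)=-q(s)$. Moreover, $U$ is even, and it is finite and continuous on $(-1,1)$. By part 2, $U(\pm1)$ is finite.

We map $[\lambda_1,\lambda_n]$ affinely and increasingly onto $[-1,1]$. Let $u_k$ and $a_k$ be the images of $\alpha_k$ and $R_k$. The image of $0$ is $-D$, where $D=(\kappa+1)/(\kappa-1)$. Let $p$ be the probability measure that gives the image of each eigenvalue the share of $\|g_0\|^2$ in its eigenspace, and put

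$$\omega=\min\{p(\{-1\}),\,p(\{1\})\}\le\tfrac12 .$$

With $P_k(\xi)=\prod_{j<k}(\xi-u_j)$, we have

$$a_k=\frac{\int\xi P_k^2\,dp}{\int P_k^2\,dp},\qquad \frac{\|g_k\|}{\|g_0\|}=\frac{(\int P_k^2\,dp)^{1/2}}{|P_k(-D)|}. \tag{2.2}$$

Let $\mu_k$ be the empirical distribution of $u_0,\dots,u_{k-1}$. Let $d(\mu,\mu')$ be the supremum of $|\int G\,d\mu-\int G\,d\mu'|$ over 1-Lipschitz functions $G$. Finally, define

$$\rho_K(\kappa)=\exp\{U(1)-U(-D)\}. \tag{2.3}$$

Assumption 2.1 is in force in Subsections 2.1–2.3.

### 2.1 Two Comparison Lemmas

The first lemma says that no input moves the average faster than a jump from $-1$ to $1$ does. Its proof is the classical Neyman-Pearson argument; compare [4].

**Lemma 2.2.** *Let $a$ be measurable with values in $[-1,1]$, and let $z(t)=\int_0^1K(s)a(t-s)\,ds$. Then $\theta=q^{-1}\circ z$ is 1-Lipschitz.*

*Proof.* Let $h>0$ and $s_0=\theta(t)+h$. We show that $\theta(t+h)\le s_0$, and may assume $s_0<1$. Extend $K$ by zero, and put $v(s)=\{1+a(t+h-s)\}/2$. Then

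$$\Phi(\theta(t))=\int K(s-h)v(s)\,ds,\qquad \Phi(\theta(t+h))=\int K(s)v(s)\,ds .$$

If $\theta(t)=0$, then $v=0$ almost everywhere on $(h,1+h)$, and the claim follows.

Otherwise $K(s_0-h)>0$. Let $v_0$ be the indicator of $(-\infty,s_0)$, so that $\int K(s-h)(v-v_0)\,ds=0$. By log-concavity,

$$K(s-h)K(s_0)-K(s)K(s_0-h)$$

is nonpositive for $s<s_0$ and nonnegative for $s>s_0$. The same is true of $v-v_0$. Integrating the product gives $\int K(v-v_0)\,ds\le0$, which is the claim.

Replacing $a$ by $-a$ replaces $\theta$ by $1-\theta$, and this gives the opposite bound. □

The second lemma shows that along such a path no interior eigenvalue can outgrow both extreme ones.

**Lemma 2.3.** *Let $0<t\le1$, let $\theta:[0,t]\to(0,1)$ be 1-Lipschitz, and put $z=q\circ\theta$ and $Y(\xi)=\int_0^t\log|\xi-z(s)|\,ds$. Then*

$$Y(\xi)<\max\{Y(-1),Y(1)\}\qquad\text{for }-1<\xi<1 .$$

*Proof.* Let $[z_-,z_+]$ be the range of $z$. If $\xi\ge z_+$ or $\xi\le z_-$, the claim follows by comparing the integrands. So let $z_-<\xi<z_+$. For $\psi\in[0,1]$ put

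$$\Lambda_\psi(v)=\psi\log\frac{|\xi-v|}{1-v}+(1-\psi)\log\frac{|\xi-v|}{1+v}.$$

This function decreases strictly on $(-1,\xi)$ and increases strictly on $(\xi,1)$. It suffices to find $\psi$ with $\int_0^t\Lambda_\psi(z)\,ds<0$.

We have $\Lambda_1(z_-)<0$ and $\Lambda_0(z_+)<0$. If $\Lambda_1(z_+)<0$, take $\psi=1$. If $\Lambda_0(z_-)<0$, take $\psi=0$. In the remaining case, continuity gives $\psi$ with $\Lambda_\psi(z_-)=\Lambda_\psi(z_+)=:c$. If $c<0$, we are done.

Suppose that $c\ge0$. The function $G=c-\Lambda_\psi\circ q$ is nonnegative on $J=\theta([0,t])$ and negative on $(0,1)\setminus J$. Since $|\theta'|\le1$,

$$\int_0^tG(\theta)\,ds\ge\int_0^tG(\theta)|\theta'|\,ds\ge\int_JG>\int_0^1G=c-U(\xi)+U(1)\ge c .$$

Hence $\int_0^t\Lambda_\psi(z)\,ds<ct-c\le0$. □

### 2.2 Analysis of One Sweep

Fix $\gamma\in(0,1/3)$ and $\varepsilon'>0$. We write

$$T(v)=\eta+(1-\eta)v,\qquad F(v)=\log\frac{1+v}{1-v},\qquad q_\sigma(t)=q(\max\{t,1-\sigma\}),$$

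and $T^2=T\circ T$. We choose the constants in three stages.

First, $T^2(q_\sigma)\to q$ as $\sigma\to1$ and $\eta\to0$, and $\log(1+q)$ is integrable. By dominated convergence, we can fix $\sigma\in(1/2,1)$ and $\eta_0>0$ with the following property. If $\eta<\eta_0$, $\tau\in[\sigma,1]$ and $q\le\beta\le T^2(q_\sigma)$ on $[0,\tau]$, then the distribution $\mu_\beta$ of $\beta$ over $[0,\tau]$ satisfies

$$d(\mu_\beta,\mu_K)<\varepsilon',\qquad \Big|\frac1\tau\int_0^\tau\log(1+\beta)\,dt-U(1)\Big|<\varepsilon'. \tag{2.4}$$

Second, put $\zeta_0=\Phi-(\tfrac13+\gamma)(1-\Phi)$. On $[0,1/2]$ we have $\Phi(t)\le t$, and so $\zeta_0(t)<(4t-1)/3$. Since $F$ is odd and increasing, $\int_0^{\sigma_1}F(\zeta_0)\,dt<0$ for some $\sigma_1\in(1/2,\sigma)$. For $s\in[\sigma_1,\sigma]$, the symmetry of $q$ gives

$$\int_0^sF(q_s)\,dt=(1-s)F(q(1-s))<0,$$

and this is bounded away from zero. Take a sufficiently fine partition $\sigma_1<\dots<\sigma_N=\sigma$. Put $\sigma_{N+1}=\sigma$ and $\zeta_i=q_{\sigma_i}$ for $1\le i\le N$. After decreasing $\eta_0$, we have for all $\eta<\eta_0$

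$$\int_0^{\sigma_{i+1}}F(T^2(\zeta_i))\,dt<0\quad(0\le i\le N),\qquad (1-\eta)q(\sigma_1)>\eta. \tag{2.5}$$

Third, fix $\eta\in(0,\eta_0)$. Since $\int_0^1F(q)\,dt=0$ and $T(q)>q$ on $[0,1)$, there is $\tau^*\in(\sigma,1)$ with

$$\int_0^{\tau^*}F(T(q))\,dt>0. \tag{2.6}$$

Choose $b_0<1$ larger than $1-\gamma$ and all the numbers $T(\zeta_i(\tau^*))$. Put

$$b_1=-q\big(\tfrac12q^{-1}(-b_0)\big)\in(b_0,1),\qquad \delta=\tfrac12(1-\eta)(1-b_1),\qquad \Omega=\log(2/\delta)>1 .$$

A *history* is a measurable function $h:(-1,0)\to[-1,1]$. Let $\bar h$ be its extension by the value $1$ on $[0,1]$. Its *response* is

$$z_h(t)=\int_0^1K(s)\bar h(t-s)\,ds=q(t)+\int_t^1K(s)\{1+h(t-s)\}\,ds\ \ge\ q(t).$$

We say that $h$ has *type $i$* if $z_h(0)\ge-b_0$ and $z_h\le T(\zeta_i)$ on $[0,\tau^*]$. A constant history $-c$ with $1/3+\gamma\le c\le1-\gamma$ has type $0$. By Lemma 2.2, responses are uniformly Lipschitz. Hence weak-$*$ convergence of histories implies uniform convergence of responses, and each type is weak-$*$ closed. We write $i'=\min\{i+1,N\}$.

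**Lemma 2.4.** *Let $h$ have type $i$, and put $z=z_h$, $\beta=T(z)$ and $W(t)=-\int_0^tF(\beta)\,ds$. Then $|z|\le b_1$ on $[0,\tau^*]$ and $\beta(0)<0$. There is $\tau\in(\sigma_{i'},\tau^*)$ such that*

$$W>0\ \text{on }(0,\tau),\qquad W(\tau)=0,\qquad (1-\eta)z(\tau)>\eta .$$

*The history $\tilde h(t)=-\bar h(\tau+t)$ satisfies $z_{\tilde h}(0)>-b_0$ and $z_{\tilde h}\le\zeta_{i'}$.*

*Proof.* The definition of type gives $z<b_0$ on $[0,\tau^*]$. The function $\theta=q^{-1}\circ z$ satisfies $\theta(t)\ge t$, and $\theta(t)\ge\theta(0)-t$ by Lemma 2.2. Thus $\theta\ge\theta(0)/2$, which gives $z\ge-b_1$.

The function $t\mapsto\int_0^tF(T^2(\zeta_i))\,ds$ is convex and vanishes at $0$. By (2.5), it is negative on $(0,\sigma_{i'}]$ and has negative slope at $0$. Since $\beta\le T^2(\zeta_i)$, we obtain $\beta(0)<0$ and $W>0$ on $(0,\sigma_{i'}]$. Since $\beta\ge T(q)$, (2.6) gives $W(\tau^*)<0$. Let $\tau$ be the first positive zero of $W$. Then $z(\tau)\ge q(\sigma_1)$, and (2.5) gives $(1-\eta)z(\tau)>\eta$.

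Next, $z_{\tilde h}(0)=-z(\tau)>-b_0$, and $\tilde h=-1$ on $(-\sigma_{i'},0)$. Hence $z_{\tilde h}(t)=q(t)$ for $t\ge1-\sigma_{i'}$. For smaller $t$,

$$z_{\tilde h}(t)\le q(t)+2\Phi(1-\sigma_{i'}-t)\le q(1-\sigma_{i'}),$$

because $\Phi$ is convex on $[0,1/2]$ and $\Phi(0)=0$. □

We now return to the discrete iteration, allowing errors for use in Section 3. Let $p$ be any probability measure on $[-1,1]$, and let $a_{-m},\dots,a_{-1}\in[-1,1]$. An *orbit with errors $e_k$* is defined by

$$u_k=\sum_{j=1}^m\phi_ja_{k-j}+e_k\qquad(k\ge0)$$

and the first formula in (2.2), with $a_k=0$ if its denominator vanishes. Put $a(t)=a_{\lfloor mt\rfloor}$. The restriction of this function to $(-1,0)$ is the history of the orbit. By (2.1),

$$u_k=\eta a_{k-1}+(1-\eta)\int_0^1K(s)\,a(\tfrac km-s)\,ds+e_k. \tag{2.7}$$

Put $w_k=\log|P_k(1)/P_k(-1)|$. While $|u_k|\le1-\delta$, its increment is $-F(u_k)$, which has modulus at most $\Omega$.

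**Lemma 2.5.** *There is $\vartheta>0$ with the following property. Suppose that $m\ge1/\vartheta$, $p(\{\pm1\})\ge e^{-\vartheta m}$, $|e_k|\le\vartheta$ for all $k$, and the history has type $i$. Then for each $v\in[0,\Omega]$ there is an integer $\ell\in[m/2,m]$ such that:*

(a) *$|u_k|\le1-\delta$ for $0\le k<\ell$;*

(b) *$-\Omega\le v+w_\ell\le0$;*

(c) *$|P_\ell(\xi)|\le\min\{|P_\ell(-1)|,|P_\ell(1)|\}$ for $|\xi|\le1-\delta$;*

(d) *the history $t\mapsto-a(\ell/m+t)$ has type $i'$;*

(e) *if $i=N$, then $d(\mu_\ell,\mu_K)\le\varepsilon'$ and $|\ell^{-1}\log|P_\ell(\pm1)|-U(1)|\le\varepsilon'$.*

*Proof.* Suppose not, and take counterexamples with $\vartheta=1/r$, $r\to\infty$. We mostly suppress the index $r$. Along a subsequence, $i$ is fixed and the functions $a(\cdot)$ converge weak-$*$ on $(-1,1)$ to some $a_\infty$. By Lemma 2.2, the averages $\int_0^1K(s)a(t-s)\,ds$ converge uniformly on $[0,1]$ to a continuous function $z_\infty$. The restriction $h$ of $a_\infty$ to $(-1,0)$ has type $i$. Let $z,\beta,W,\tau$ be as in Lemma 2.4.

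*Step 1: the limit on an initial interval.* Let $t_0$ be the largest number in $[0,\tau]$ such that $a_\infty=1$ almost everywhere on $(0,t_0)$. Then $z_\infty=z$ on $[0,t_0]$. Since $\eta+(1-\eta)b_1=1-2\delta$, (2.7) gives $t_1\in(t_0,1)$ such that

$$|u_k|\le1-\delta\qquad\text{for }0\le k\le mt_1\text{ and large }r. \tag{2.8}$$

Since $a\le1$, weak-$*$ convergence to $1$ implies convergence in $L^1(0,t_0)$. Thus $u_{\lfloor mt\rfloor}\to\beta(t)$ in $L^1(0,t_0)$.

Put $Y(\xi)=\int_0^{t_0}\log|\xi-\beta|\,dt$. If $k/m\to t_0$ and $\xi_r\to\xi$ in $[-1,1]$, then

$$\limsup\frac1m\log|P_k(\xi_r)|\le Y(\xi),\qquad \lim\frac1m\log|P_k(\pm1)|=Y(\pm1). \tag{2.9}$$

The second relation follows from (2.8). For the first, replace $\log|\cdot|$ by the Lipschitz function $\log\max\{|\cdot|,c\}$, pass to the limit, and let $c\downarrow0$. This is the principle of descent of potential theory [15].

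If $t_0>0$, then

$$Y(\xi)<\max\{Y(-1),Y(1)\}\quad(|\xi|<1),\qquad Y(1)-Y(-1)=W(t_0). \tag{2.10}$$

Indeed, Lemmas 2.2 and 2.3, transported by the affine map $T$, give $Y(\xi)<\max\{Y(T(-1)),Y(1)\}$ for $T(-1)<\xi<1$. For $-1<\xi\le T(-1)$ we have $\xi<\beta$, and so $Y(\xi)<Y(-1)$.

*Step 2: $t_0=\tau$.* Suppose that $t_0<\tau$. We claim that there is $t_2\in(t_0,t_1]$ such that, for each $t\in(t_0,t_2)$ and $k=\lfloor mt\rfloor$,

$$\limsup\frac1m\log\max_{-1\le\xi\le1-\delta}\Big|\frac{P_k(\xi)}{P_k(1)}\Big|<0. \tag{2.11}$$

If $t_0>0$, then $W(t_0)>0$, and so $Y(\xi)<Y(1)$ on $[-1,1)$. By (2.9) and compactness, (2.11) holds at $t=t_0$. Each further step multiplies the maximum by at most $2/\delta$, so (2.11) persists on a short interval.

If $t_0=0$, then (2.7) and $\beta(0)<0$ give $c\in(0,1)$ and $t_2>0$ such that $u_k\le-c$ for $k\le mt_2$ and large $r$. For $-1\le\xi\le1-\delta$, each factor then satisfies

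$$\frac{|\xi-u_k|}{1-u_k}\le\max\Big\{\frac{1-c}{1+c},\ 1-\frac\delta2\Big\}<1 .$$

This proves the claim.

Now fix any $c'\in(0,\delta)$. For $1-\delta\le\xi\le1-c'$, each factor $|\xi-u_k|/(1-u_k)$ is at most $1-c'/2$. Hence (2.11) also holds with the maximum taken over $[-1,1-c']$. Since $p(\{1\})\ge e^{-m/r}$, the probability measure proportional to $P_k^2p$ gives this interval a mass tending to zero. By (2.2), $a(t)\to1$ for every $t\in(t_0,t_2)$. Thus $a_\infty=1$ there, which contradicts the definition of $t_0$.

*Step 3: the end of the sweep.* We now know that $w_{\lfloor mt\rfloor}/m\to W(t)$ uniformly on $[0,\tau]$. By (2.7) and $(1-\eta)z(\tau)>\eta$, the numbers $u_k$ are bounded below by a positive constant when $k/m$ is near $\tau$ and $r$ is large. Therefore, for each small $s>0$ and large $r$,

$$v+w_k>0\quad\text{for }\tfrac m2-1\le k\le m(\tau-s),\qquad v+w_{\lfloor m(\tau+s)\rfloor}<0 .$$

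Let $\ell$ be the first integer $\ge m/2$ with $v+w_\ell\le0$. Then $\ell/m\to\tau<1$. For large $r$, (a) follows from (2.8), and (b) follows from $v+w_{\ell-1}>0$. Since $Y(1)=Y(-1)$, relations (2.9) and (2.10) give (c).

The histories in (d) converge weak-$*$ to $\tilde h$. We have $z_{\tilde h}(0)>-b_0$, and $z_{\tilde h}\le\zeta_{i'}<T(\zeta_{i'})$ on $[0,\tau^*]$. So (d) follows from uniform convergence of responses.

If $i=N$, then $q\le\beta\le T^2(q_\sigma)$ on $[0,\tau]$. Hence (e) follows from (2.4), (2.9) and the $L^1$ convergence.

Thus (a)–(e) hold for large $r$, which is a contradiction. □

### 2.3 Distribution of the Step Sizes and Convergence Factor

The next lemma chains the sweeps together. The point is that the hypotheses of Lemma 2.5 do not deteriorate from one sweep to the next.

**Lemma 2.6.** *Suppose that $m\ge8\Omega/\vartheta$, $p(\{\pm1\})\ge e^{-\vartheta m/2}$ and $|e_k|\le\vartheta$ for all $k$. Suppose also that the history is a constant with modulus in $[1/3+\gamma,\,1-\gamma]$. Then $|u_k|\le1-\delta$ for all $k$. With $\Gamma=e^{(2m+2)\Omega}$,*

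$$\max_{|\xi|\le1}|(P_k/P_j)(\xi)|\le\Gamma\,|(P_k/P_j)(\pm1)|\qquad(0\le j\le k). \tag{2.12}$$

*Moreover, for $k\ge1$,*

$$d(\mu_k,\mu_K)\le\varepsilon'+\frac{C_1m}k,\qquad \Big|\frac1k\log|P_k(\pm1)|-U(1)\Big|\le\varepsilon'+\frac{C_1m}k, \tag{2.13}$$

*where $C_1$ depends only on $N$, $\Omega$ and $U(1)$.*

*Proof.* The recursion is invariant under the reflection $\xi\mapsto-\xi$, so we may assume that the history is negative. We construct times $0=k_0<k_1<\cdots$ with three properties:

- The history at time $k_r$, reflected if $r$ is odd, has type $\min\{r,N\}$.
- $(-1)^rw_{k_r}\in[0,\Omega]$.
- The probability measure $p_r$ proportional to $P_{k_r}^2p$ satisfies $p_r(\{\pm1\})\ge e^{-\vartheta m}$.

These hold for $r=0$. Given $k_r$, apply Lemma 2.5 to the orbit restarted at $k_r$, reflected if $r$ is odd, with $v=(-1)^rw_{k_r}$. Put $k_{r+1}=k_r+\ell$. The first two properties follow from (d) and (b).

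For the third, let $Q=P_{k_{r+1}}/P_{k_s}$ with $s\le r$. By (c), $|Q(\xi)|\le\min|Q(\pm1)|$ for $|\xi|\le1-\delta$. By (a), $|Q|$ increases toward the endpoints on the two remaining intervals. Also, $|\log|Q(1)/Q(-1)||\le2\Omega$. Hence

$$\max_{|\xi|\le1}|Q(\xi)|\le e^{2\Omega}\min|Q(\pm1)|. \tag{2.14}$$

Taking $s=0$ gives $p_{r+1}(\{\pm1\})\ge e^{-4\Omega}p(\{\pm1\})\ge e^{-\vartheta m}$. This completes the induction, and (a) gives $|u_k|\le1-\delta$ for all $k$.

Any range of indices $[j,k)$ consists of consecutive complete sweeps and at most $2m$ other indices. Each of the latter contributes a factor at most $2/\delta=e^\Omega$ to the ratio in (2.12). Together with (2.14), this proves (2.12).

Finally, all but at most $(N+1)m$ indices in $[0,k)$ belong to complete sweeps of type $N$. Averaging (e) over these sweeps proves (2.13), since $\mu_K$ is symmetric. □

We can now prove the main result.

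**Theorem 2.7.** *Suppose that Assumption 2.1 holds, and let $\varepsilon>0$ and $\gamma\in(0,1/3)$. There is $\eta_0>0$ such that for each $\eta\in(0,\eta_0)$ there is a constant $C=C(K,\varepsilon,\gamma,\eta)$ with the following property. Apply Algorithm LEBB to any problem (1.1) with $\lambda_1<\lambda_n$, in any dimension, and assume that*

$$\frac13+\gamma\le\frac{|2\alpha_0-\lambda_1-\lambda_n|}{\lambda_n-\lambda_1}\le1-\gamma,\qquad \omega>0,\qquad m\ge C\log\frac1\omega. \tag{2.15}$$

*Then the algorithm does not terminate, and for all $k\ge Cm$,*

$$d(\mu_k,\mu_K)\le\varepsilon,\qquad \big(e^{-\varepsilon}\rho_K(\kappa)\big)^k\le\frac{\|g_k\|}{\|g_0\|}\le\big(e^{\varepsilon}\rho_K(\kappa)\big)^k. \tag{2.16}$$

*Proof.* By monotone convergence, choose $s\in(0,1)$ with $U(-1-s)-U(-1)\le\varepsilon/4$. Use the construction of Subsection 2.2 with $\varepsilon'=\varepsilon s/8$. If $C\ge12\Omega/\vartheta$, then (2.15) implies the hypotheses of Lemma 2.6, with $e_k=0$. If also $C\ge C_1/\varepsilon'$, both bounds in (2.13) are at most $2\varepsilon'\le\varepsilon/4$ for $k\ge Cm$. This proves the first assertion in (2.16).

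By (2.2) and (2.12),

$$\sqrt\omega\;\Pi_k\le\frac{\|g_k\|}{\|g_0\|}\le\Gamma\,\Pi_k,\qquad \Pi_k=\prod_{j<k}\Big(1-\frac{\lambda_1}{\alpha_j}\Big)=\Big|\frac{P_k(-1)}{P_k(-D)}\Big|>0. \tag{2.17}$$

Put $V(D)=k^{-1}\log|P_k(-D)|=\int\log(D+\xi)\,d\mu_k$. For $D\ge1+s$ the integrand is $1/s$-Lipschitz, so $|V(D)-U(-D)|\le\varepsilon/4$. For $1<D<1+s$, monotonicity gives

$$U(-1)-\varepsilon/4\le V(D)\le U(-1-s)+\varepsilon/4,\qquad U(-1)\le U(-D)\le U(-1-s),$$

so $|V(D)-U(-D)|\le\varepsilon/2$. In both cases,

$$|k^{-1}\log\Pi_k-\log\rho_K(\kappa)|\le3\varepsilon/4 .$$

Since $\log\Gamma\le4\Omega m$ and $\log(1/\omega)\le m/C$, enlarging $C$ absorbs the prefactors in (2.17). □

The conditions (2.15) require little knowledge of $A$. If $\kappa\ge20$, every $\alpha_0\in[0.1\lambda_n,\,0.3\lambda_n]$ qualifies with $\gamma=1/15$. If the direction of $g_0$ is uniformly distributed, then $\omega\ge n^{-3}$ with probability $1-O(1/n)$. In that case a memory $m=O(\log n)$ suffices for fixed $K,\varepsilon,\gamma,\eta$.

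Some restriction on the start is unavoidable. If $p$ is concentrated equally at $\pm1$ and $u_0=0$, then $u_k=0$ for all $k$, whatever the weights are.

### 2.4 Choice of the Weights

We first show that the potential condition describes exactly the symmetric log-concave profiles for which the theorem holds.

**Theorem 2.8.** *Let $K$ satisfy part 1 of Assumption 2.1. The conclusion of Theorem 2.7 holds for all $\varepsilon$ and $\gamma$ if and only if $K$ also satisfies part 2.*

*Proof.* Only necessity remains. Fix $\kappa$, $\gamma$, $u_0=-2/3$ and a closed interval $I\subset(-1,1)$ of positive length. Given $\varepsilon$, choose $\eta$ and $C$ as in Theorem 2.7, then $m\ge C\log3$ and $k\ge\max\{Cm,1/\varepsilon\}$.

Let $p$ have mass $1/3$ at each of $\pm1$, and distribute the remaining mass according to the Gauss-Legendre rule with $k+1$ nodes. This measure comes from a diagonal problem of dimension $k+3$ with $\omega=1/3$. Exactness of the rule and Jensen's inequality give

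$$\int P_k^2\,dp\ge\frac16\int_IP_k^2\,d\xi\ge\frac{|I|}6\exp\Big(2k\int G\,d\mu_k\Big),\qquad G(v)=\frac1{|I|}\int_I\log|\xi-v|\,d\xi .$$

The function $G$ is continuous. Insert this bound in (2.2), use (2.16), and let $\varepsilon\to0$. We obtain

$$\frac1{|I|}\int_IU\,d\xi-U(-D)\le U(1)-U(-D).$$

Since $U$ is continuous on $(-1,1)$ and $I$ is arbitrary, part 2 follows. □

The next theorem identifies the best profile and gives the factors of a family of profiles. Its first part rests on the classical extremal property of the arcsine distribution [13, 15].

**Theorem 2.9.**

1. *For every profile satisfying Assumption 2.1 and every $\kappa>1$,*
$$\rho_K(\kappa)\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*Equality holds exactly for $K(s)=\frac\pi2\sin\pi s$, for which $\mu_K$ is the arcsine distribution.*
2. *The flat profile $K=1$ satisfies Assumption 2.1. For it, $\mu_K$ is uniform and $\rho_K(\kappa)=(1-1/\kappa)\,\kappa^{-1/(\kappa-1)}$.*
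3. *For each $\chi\in[1/2,1)$, some profile satisfying Assumption 2.1 has $-\log\rho_K(\kappa)\sim c\,\kappa^{-\chi}$ as $\kappa\to\infty$, with $c=c(\chi)>0$.*

*Proof.* The sine profile has $q(s)=-\cos\pi s$. Its potential $U_0$ equals $-\log2$ on $[-1,1]$, and $U_0(-D)=\log\{(D+\sqrt{D^2-1})/2\}$. So it satisfies Assumption 2.1 and gives equality in part 1.

For any other admissible profile, $U-U_0$ is harmonic outside $[-1,1]$ on the Riemann sphere and vanishes at infinity. It is not identically zero, since $\mu_K$ has different moments. By upper semicontinuity of $U$, its upper limits on $[-1,1]$ are at most $U(1)+\log2$. The strong maximum principle gives $U(-D)-U_0(-D)<U(1)+\log2$, which proves part 1.

For $\chi\in(1/2,1]$, let $q$ be the quantile function of the probability density $c_\chi(1-\xi^2)^{\chi-1}$, and put

$$K=\frac{q'}2=\frac{(1-q^2)^{1-\chi}}{2c_\chi}.$$

Then $(\log K)'=-2c_\chi^{-1}(1-\chi)\,q\,(1-q^2)^{-\chi}$ is nonincreasing, so part 1 of Assumption 2.1 holds.

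The measure $\mu_K$ is a marginal of the rotation-invariant density proportional to $(1-\|y\|^2)^{\chi-3/2}$ on the unit disc. It is therefore a mixture of arcsine distributions on intervals $[-r,r]$ with $r\le1$. Each of these has an even potential that is nondecreasing in $|\xi|$, so part 2 of Assumption 2.1 holds. Finally,

$$-\log\rho_K(\kappa)=c_\chi\int_0^2\log\Big(1+\frac{2}{(\kappa-1)y}\Big)\{y(2-y)\}^{\chi-1}\,dy .$$

For $\chi=1$ we have $K=1$, and direct integration gives part 2 of the theorem. For $\chi<1$, rescaling $y$ by $2/(\kappa-1)$ gives part 3, because $\int_0^\infty\log(1+1/y)\,y^{\chi-1}dy$ is finite. The case $\chi=1/2$ is the sine profile. □

The optimal profile gives the explicit rule

$$\alpha_k=\eta R_{k-1}+(1-\eta)\sin\frac\pi{2m}\sum_{j=1}^m\sin\frac{(2j-1)\pi}{2m}\,R_{k-j}. \tag{2.18}$$

Given $\kappa_0>1$ and $\epsilon\in(0,1)$, apply Theorem 2.7 with $\varepsilon=\epsilon\,|\log\rho_K(\kappa_0)|$. Under (2.15), one fixed rule (2.18) then satisfies

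$$\|g_k\|\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{(1-\epsilon)k}\|g_0\|\qquad(k\ge Cm)$$

for all $\kappa\in(1,\kappa_0]$ and in every dimension.

The number of iterations per digit associated with $\rho_K$ is of order $\kappa/\log\kappa$ for the flat profile and of order $\sqrt\kappa$ for the sine profile. Thus, on the same set of retards, the weights alone change the order in $\kappa$.

## 3 Long Averages for General Functions

Algorithm LEBB uses only the secant form of $R_k$, so it applies to any smooth function. We compare it with its quadratic model, in the spirit of [6].

**Assumption 3.1.** The function $f$ has a Lipschitz continuous Hessian near a stationary point $x_*$. The matrix $A=\nabla^2f(x_*)$ is positive definite, with $\lambda_1<\lambda_n$.

We define $\kappa$, $p$, $\omega$, $u_k$ and $\mu_k$ from this matrix $A$ and from $g_0=\nabla f(x_0)$.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. Take $\varepsilon,\gamma,\eta$ as in Theorem 2.7, with $C$ suitably enlarged. Let $\omega_0\in(0,1/2]$ and $m\ge C\log(1/\omega_0)$, and let $\alpha_0$ satisfy the first condition in (2.15). Then $x_*$ has a neighborhood, depending on $f$ and these parameters, with the following property. For every $x_0\ne x_*$ in it with $\omega\ge\omega_0$, Algorithm LEBB is well defined, converges to $x_*$, and satisfies (2.16) for $k\ge Cm$.*

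*Proof.* Put $\Delta=\lambda_n-\lambda_1$ and $\hat g_k=\prod_{j<k}(I-A/\alpha_j)g_0$. Let $\hat R_k$ be the Rayleigh quotient of $A$ at $\hat g_k$. Choose a ball $\mathcal B$ around $x_*$ on which the Hessian is Lipschitz and $\|x-x_*\|\le2\|\nabla f(x)\|/\lambda_1$. Choose $c\in(0,\sqrt{\omega_0}/2]$ so small that, whenever $\hat g\neq0$ and $\|g-\hat g\|\le c\,\omega_0^{-1/2}\|\hat g\|$, the Rayleigh quotients at $g$ and $\hat g$ differ by at most $\vartheta\Delta/4$.

With $\Pi_j$ as in (2.17), we prove by induction on $k$ that

$$x_j\in\mathcal B,\quad \|g_j-\hat g_j\|\le c\,\Pi_j\|g_0\|\quad(j\le k),\qquad |R_j-\hat R_j|\le\frac{\vartheta\Delta}2\quad(0\le j<k). \tag{3.1}$$

This is clear for $k=0$. Assume (3.1). Then $u_0,\dots,u_k$ is the beginning of an orbit with errors at most $\vartheta$, which we continue with zero errors. Lemma 2.6 gives $\lambda_1+\delta\Delta/2\le\alpha_j\le\lambda_n$ for $j\le k$. It also gives the bounds (2.17) for $\hat g_j$. Consequently,

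$$\tfrac12\sqrt{\omega_0}\,\Pi_j\le\frac{\|g_j\|}{\|g_0\|}\le(\Gamma+1)\Pi_j,\qquad \Pi_j\le(1-1/\kappa)^j\qquad(j\le k). \tag{3.2}$$

Since $\|s_k\|\le\|g_k\|/\lambda_1$, we have $x_{k+1}\in\mathcal B$ if $\|g_0\|$ is small, uniformly in $k$.

Put $r_j=y_j-As_j$. The Lipschitz condition gives $\|r_j\|\le L\|g_j\|\,\|s_j\|$ for $j\le k$, with $L$ depending only on $f$. Thus $R_k$ differs from the Rayleigh quotient of $A$ at $g_k$ by at most $L\|g_k\|$. By the choice of $c$, we obtain $|R_k-\hat R_k|\le\vartheta\Delta/2$ for small $\|g_0\|$.

Next, $g_{j+1}=(I-A/\alpha_j)g_j+r_j$. By (2.12), (3.2) and $\Pi_j/\Pi_{j+1}\le2\lambda_n/(\delta\Delta)$,

$$\|g_{k+1}-\hat g_{k+1}\|\le\Gamma\sum_{j=0}^k\frac{\Pi_{k+1}}{\Pi_{j+1}}\|r_j\|\le C_2\,\Pi_{k+1}\|g_0\|^2\sum_{j=0}^k\Pi_j\le C_2\kappa\,\Pi_{k+1}\|g_0\|^2,$$

where $C_2$ does not depend on $k$ or $x_0$. This completes the induction when $C_2\kappa\|g_0\|\le c$.

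Hence (3.2) and (2.13) hold for all indices, and $x_k\to x_*$. The proof of Theorem 2.7 now gives (2.16), with (3.2) in place of (2.17). □

## 4 Concluding Remarks

For long symmetric log-concave averages with a small extra weight on the latest quotient, and under the starting conditions (2.15), the weights of the EBB method prescribe the distribution of its step sizes and its convergence factor. This holds exactly when the potential condition is satisfied, and the sine profile is the unique optimum in that class.

The result has three limitations.

- The constant $C$ comes from a compactness argument. We have no explicit bound on the memory, or on the number of iterations needed before (2.16) applies.
- During a sweep, the ratio of the two extreme gradient components varies by a factor exponential in $m$. Lemma 2.6 tolerates small errors in the step sizes, but it does not cover rounding errors in the gradients. We report no numerical experiments and make no claim about floating-point performance.
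- We do not know whether, for the sine profile, the first condition in (2.15) can be relaxed to allow every $\alpha_0\in(\lambda_1,\lambda_n)$ other than the midpoint.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Annals of the Institute of Statistical Mathematics* 11 (1959) 1–16.

[2] J.M. Altschuler and P.A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790, 2024.

[3] J. Barzilai and J.M. Borwein, Two-point step size gradient methods, *IMA Journal of Numerical Analysis* 8 (1988) 141–148.

[4] S. Bobkov, Extremal properties of half-spaces for log-concave distributions, *Annals of Probability* 24 (1996) 35–48.

[5] Y.H. Dai, Y. Huang and X.W. Liu, A family of spectral gradient methods for optimization, *Computational Optimization and Applications* 74 (2019) 43–65.

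[6] Y.H. Dai and L.Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA Journal of Numerical Analysis* 22 (2002) 1–10.

[7] A. Friedlander, J.M. Martínez, B. Molina and M. Raydan, Gradient method with retards and generalizations, *SIAM Journal on Numerical Analysis* 36 (1999) 275–289.

[8] R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800, 2026.

[9] Z. Kalousek, Steepest descent method with random step lengths, *Foundations of Computational Mathematics* 17 (2017) 359–422.

[10] D. Li, X. Jiang and M. Hong, Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.

[11] Y. Narushima, T. Wakamatsu and H. Yabe, Extended Barzilai-Borwein method for unconstrained minimization problems, *Pacific Journal of Optimization* 6 (2010) 591–613.

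[12] L. Pronzato, H.P. Wynn and A.A. Zhigljavsky, Asymptotic behaviour of a family of gradient algorithms in $\mathbf R^d$ and Hilbert spaces, *Mathematical Programming* 107 (2006) 409–438.

[13] L. Pronzato and A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates, *Computational Optimization and Applications* 50 (2011) 597–617.

[14] M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA Journal of Numerical Analysis* 13 (1993) 321–326.

[15] E.B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[16] Ya.Z. Tsypkin, *Relay Control Systems*, Cambridge University Press, Cambridge, 1984.

[17] S. Yang and Y.X. Yuan, The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbf R^d$ and Hilbert spaces, arXiv:2608.07839, 2026.

[18] D. Young, On Richardson's method for solving linear systems with positive definite matrices, *Journal of Mathematics and Physics* 32 (1953) 243–255.

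[19] A. Zhigljavsky, L. Pronzato and E. Bukina, An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost, *Optimization Letters* 7 (2013) 1047–1059.
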